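\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm,amsmath,enumerate}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{ithm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{defn}[lem]{Definition}
\newtheorem{ex}[lem]{Example}
\newtheorem{question}[lem]{Question}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}

\title{Realizing the oriented matroids of randomly perturbed points in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Finding a point arrangement with a given oriented matroid, or with a given set of sweep permutations, is hard for the existential theory of the reals, already in the plane. We show that a little noise removes this hardness. Fix $d\ge 2$, take any $m$ points in the unit ball of $\R^d$, and add independent Gaussian noise of size $\sigma\in[m^{-c},1]$, where $c>0$ is a small constant depending on $d$. With probability tending to one, a polynomial time algorithm which sees only the oriented matroid of the perturbed points finds an exact rational realization of it. The same holds for the full set of sweep permutations, and in particular for allowable sequences. The degree of the polynomial is large and depends on $d$. Under the same assumptions, we show that the realization space of the oriented matroid is contractible with probability tending to one, in contrast to Mn\"ev's universality theorem. These results come from a rigidity theorem with an optimal exponent.
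\end{abstract}

\maketitle

\section{Introduction}

When data are distorted by an unknown monotone nonlinearity, only combinatorial information survives: signs and orders. Lienkaemper \cite{Lie} studies the \emph{monotone rank} of a matrix, the least rank compatible with the orders within its columns, and relates it to point arrangements and oriented matroids. Oriented matroids give lower bounds for this rank. An upper bound requires a \emph{realization}, that is, actual points which produce the observed signs or orders.

\begin{defn}
Let $\cP=(p_1,\dots,p_m)$ be a point arrangement in $\R^d$, and write $\tilde p=(p,1)\in\R^{d+1}$. The \emph{oriented matroid} of $\cP$ is given by its \emph{chirotope}, the list of all signs $\sign\det(\tilde p_{i_0},\dots,\tilde p_{i_d})$. The \emph{sweep permutations} $\Pi(\cP)$ are the orders in which generic linear functionals sort the points. For a matrix $A$ with no ties within columns, $\Pi(A)$ is the set of orders of its columns.
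\end{defn}

Realization is hard in the worst case. Deciding whether a chirotope comes from points in the plane is complete for the existential theory of the reals $\exists\R$ \cite{Mnev,Shor}. The same is true for the sweep permutations of planar arrangements, known as \emph{allowable sequences} \cite{HM}, and this is how monotone rank two is shown to be hard in \cite{Lie}. Realizations may need exponentially many bits \cite{GPS}. Ringel \cite{Rin} asked whether any two realizations can be deformed into each other, and Mn\"ev \cite{Mnev} showed that the space of realizations can have the homotopy type of any finite complex.

These hard instances are built with great precision, while measured data are noisy. We use the perturbation model of smoothed analysis \cite{ST}.

\begin{defn}
An arrangement is \emph{$\sigma$-perturbed} if $p_i=a_i+\sigma\gamma_i$, where $a_1,\dots,a_m$ are arbitrary fixed points of the unit ball of $\R^d$ and $\gamma_1,\dots,\gamma_m$ are independent standard Gaussian vectors.
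\end{defn}

\textbf{Given only the combinatorial data of a perturbed arrangement, can we find a realization?}
It is known that short realizations exist. Rounding a random arrangement to a polynomial grid preserves its oriented matroid \cite{FH,DDGG}. Van der Hoog, Miltzow and van Schaik \cite{HMS} prove this for perturbed arrangements, and Erickson, van der Hoog and Miltzow \cite{EHM} extend it to many $\exists\R$-complete problems. Rounding starts from the hidden coordinates, so these results do not say how to find a realization. Dorfer et al.\ \cite{DHKMV} study the complexity of satisfying a large fraction of the orientation constraints. There are also uniqueness results. Goaoc et al.\ \cite{GHJSV} prove a qualitative projective rigidity theorem for limits of planar order types, and \cite{AC,EJ} give rates of convergence for the related problem of ordinal embedding. The following informal example shows why estimating the coordinates is not enough.

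\begin{ex}\label{ex:scales}
Take $m$ independent uniform points in a square. The smallest triangle has area of order $m^{-3}$ \cite{JLV}, so errors above this scale can spoil an orientation. However, a typical point can be moved by about $m^{-2}$ without changing the oriented matroid. Thus the data do not locate the points to accuracy $m^{-3}$.

Our way around this is that $(m^{-2})^2$ is much smaller than $m^{-3}$. If all points can be located to nearly $m^{-2}$, then the constraints become linear up to a negligible error, and a linear program finishes the job.
\end{ex}

We carry out this plan in every fixed dimension. Our algorithms are deterministic and check their output, so they never return an incorrect realization.

\begin{ithm}\label{ithm:om}
For each $d\ge2$ there are $c>0$ and a polynomial time algorithm with the following property. Let $\cP$ be a $\sigma$-perturbed arrangement of $m$ points in $\R^d$, with $m^{-c}\le\sigma\le1$. With probability $1-O(m^{-1/4})$, the algorithm, given only the chirotope of $\cP$, returns rational points in $\R^d$ with exactly this chirotope.
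\end{ithm}

The same holds for sweep permutations. For $d=2$, the matrices in the next theorem are of the kind used in the hardness proof of \cite{Lie}.

\begin{ithm}\label{ithm:sweep}
For each $d\ge2$ there are $c>0$ and a polynomial time algorithm with the following property. Let $\cP$ be $\sigma$-perturbed in $\R^d$, with $m^{-c}\le\sigma\le1$. With probability $1-O(m^{-1/4})$, the algorithm, given any matrix $A$ with $\Pi(A)=\Pi(\cP)$, returns a rational arrangement $\cP'$ in $\R^d$ with $\Pi(\cP')=\Pi(A)$, and a rational matrix of rank $d$ with the same column orders as $A$.
\end{ithm}

The topological side of Mn\"ev's theorem disappears as well. The \emph{realization space} of a chirotope is the set of vector configurations in $\R^{d+1}$ which have it, modulo linear maps of positive determinant and positive rescaling of the vectors.

\begin{ithm}\label{ithm:space}
For each $d\ge2$ and $\eps>0$ there is $c>0$ such that the following holds with probability $1-O(m^{-1/4})$, for any $\sigma$-perturbed arrangement $\cP$ in $\R^d$ with $m^{-c}\le\sigma\le1$. The realization space of the oriented matroid of $\cP$ is homeomorphic to a star-shaped open subset of $\R^{d(m-d-2)}$, and hence is contractible. Moreover, every realization is projectively equivalent to an arrangement $\cP'$ with $|p_i'-p_i|\le m^{-d+\eps}$ for all $i$.
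\end{ithm}

The exponent $d$ cannot be increased, as we explain at the end of Section \ref{sec:space}. Some lower bound on $\sigma$ is needed, since a small enough perturbation preserves any oriented matroid in general position. We do not find the best value of $c$, and our running times are polynomials of large degree.

Theorems \ref{ithm:om} and \ref{ithm:sweep} come from one statement about sign patterns of polynomials. It needs only some of the points to be random. The others may be chosen adversarially, provided no constraint is extremely close to degenerate. We write $B_R$ for the closed ball of radius $R$ about the origin; the remaining terms are defined in Section \ref{sec:pins}.

\begin{ithm}\label{ithm:general}
Let $\cF$ be a finite list of predicates on $\R^d$ which contains a pinning predicate with $q$ arguments, and let $0<\eps\le1$. There are $c>0$ and a polynomial time algorithm such that, for $k$ independent uniform points in $B_3$, the following holds with probability $1-k^{-\omega(1)}$. Let $\cP\subset B_{k^c}$ be any arrangement which contains these points and has margin at least $k^{-2(q-1)+\eps}$. Given only the sign pattern of $\cP$, the algorithm returns a rational arrangement with the same sign pattern.
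\end{ithm}

In Section \ref{sec:pins}, we introduce pinning predicates. In Section \ref{sec:rigid}, we show that the nearly degenerate tuples of a random sample make it rigid. In Section \ref{sec:alg}, we give the algorithm and prove Theorems \ref{ithm:general}, \ref{ithm:om} and \ref{ithm:sweep}. We prove Theorem \ref{ithm:space} in Section \ref{sec:space}, and list open questions in Section \ref{sec:open}. A concentration estimate is proved in Appendix \ref{sec:app}.

\section{Sign patterns and the geometry of pins}\label{sec:pins}

We treat oriented matroids and sweep permutations together, as sign patterns of polynomials.

\begin{defn}
A \emph{predicate} on $\R^d$ is a polynomial $f(x_1,\dots,x_q)$ with integer coefficients in points $x_a\in\R^d$. For a tuple $\tau$ of distinct indices, write $p_\tau$ for the corresponding tuple of points. Given a list $\cF$ of predicates, the \emph{sign pattern} of $\cP$ consists of the signs of $f(p_\tau)$ for all $f\in\cF$ and all $\tau$. The \emph{margin} of $\cP$ is the least of the numbers $|f(p_\tau)|$.
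\end{defn}

Write $\nabla_af$ for the gradient in $x_a$. A tuple $(x_1,\dots,x_q)$ is \emph{$\rho$-regular} if $|\nabla_af|\ge\rho$ there for all $a$, and $|x_a-x_b|\ge\rho$ for all $a\ne b$. It is \emph{regular} if this holds for some $\rho>0$.

\begin{defn}
A predicate $f$ with $q\ge3$ arguments is \emph{pinning} if
\begin{enumerate}[(P1)]
\item $f$ is an affine function of $x_1$, and
\item for all $x\in\R^d$ and $u\ne0$, there is a regular zero $(x,y_2,\dots,y_q)$ of $f$, with every $y_a$ in the interior of $B_1$, at which $\nabla_1f\cdot u\ne0$.
\end{enumerate}
\end{defn}

\begin{ex}\label{ex:pinning}
For $d\ge2$, both
\[
\det(\tilde x_1,\dots,\tilde x_{d+1})\qquad\text{and}\qquad\det(x_1-x_2,\ x_3-x_4,\ \dots,\ x_{2d-1}-x_{2d})
\]
are pinning. Property (P1) is clear. The normals of the hyperplanes through $x$ which meet the interior of $B_1$ form a nonempty open set, so one such hyperplane $H$ is not parallel to $u$. Choose the $y_a$ generically in $H$, inside $B_1$. Then the predicate vanishes, and each $\nabla_af$ is a nonzero normal vector of $H$. This gives (P2).
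\end{ex}

From now on $f$ is a fixed pinning predicate, and $\mu$ is the uniform probability measure on $B_3$. The letter $C$ denotes constants which may change from line to line. Constants in an exponent of $R$ depend only on the predicates.

\begin{defn}
Let $x\in\R^d$ and let $u$ be a unit vector. A \emph{$\rho$-pin} for $(x,u)$ is a tuple $y\in B_1^{q-1}$ such that $(x,y)$ is $\rho$-regular and
\[
\sign f(x,y)\ \nabla_1f(x,y)\cdot u\le-\rho .
\]
\end{defn}

If $y$ is a pin and $|f(x,y)|$ is small, then $x$ cannot move far in the direction $u$ without changing a sign.

\begin{lem}\label{lem:pins}
There is $C_0$ such that the following holds for $R\ge2$ and $\rho=R^{-C_0}$. For all $x\in B_R$, all unit vectors $u$ and all $0<t\le\rho$, the $\rho$-pins $y$ for $(x,u)$ with $t\le|f(x,y)|\le2t$ have $\mu^{q-1}$-measure at least $\rho t$.
\end{lem}

\begin{proof}
Consider the numbers $\lambda\in(0,1)$ such that, for all $x\in B_R$ and all unit $u$, there is a $\lambda$-regular zero $(x,y^*)$ with $y^*\in B_{1-\lambda}^{q-1}$ and $|\nabla_1f\cdot u|\ge\lambda$. Such numbers exist. Indeed, a zero given by (P2) persists for nearby $(x,u)$ by the implicit function theorem, and the set of pairs $(x,u)$ is compact. Their supremum is a positive, nonincreasing, semialgebraic function of $R$. Semialgebraic functions of one variable grow at most polynomially \cite[Proposition 2.6.1]{BCR}, so we may take $\lambda=R^{-C}$.

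The first and second derivatives of $f$ are at most $R^C$ in the relevant region. Let $e$ be the direction which moves $y_2$ along $\nabla_2f(x,y^*)$. For a suitable negative power $\rho_1$ of $R$, all the inequalities above hold with $\lambda/2$ in place of $\lambda$ within distance $\rho_1$ of $y^*$, and $\lambda/2\le\partial_ef\le R^C$ there. In particular, $\nabla_1f\cdot u$ has a constant sign $-s$ there.

Take a segment of length $\rho_1$ in the direction $e$, with midpoint within $\rho_2$ of $y^*$. If $\rho_2$ is a small enough negative power of $R$, then $f(x,\cdot)$ takes all values in $[-\rho_1\lambda/8,\rho_1\lambda/8]$ on this segment. For $2t\le\rho_1\lambda/8$, the part where $t\le sf\le2t$ has length at least $tR^{-C}$, and it consists of $\lambda/2$-pins. Integrating over the parallel segments proves the lemma.
\end{proof}

\section{Nearly degenerate tuples and rigidity}\label{sec:rigid}

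Let $p_1,\dots,p_k$ be independent with law $\mu$; we call them the \emph{sample}. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $k^{-\omega(1)}$. Fix $0<\alpha\le1/6$, on which multiplicative constants may depend. Let $g$ be a power of two within a factor of two of $k^{-(q-1)+\alpha}$, and set
\[
\Delta=k^{q-1}g=\Theta(k^\alpha).
\]
A tuple $\tau$ of distinct sample indices is \emph{thin} if $0<|f(p_\tau)|\le g$. Roughly $\Delta$ thin tuples contain a given point. We write $s_\tau=\sign f(p_\tau)$.

We use three radii, $R\in\{2,5,k^c\}$. We take $c>0$ so small that each of the finitely many powers $R^C$ which occur below is at most $k^{\alpha/10}$ for large $k$.

\subsection{Counting thin tuples}

The following estimate is proved in Appendix \ref{sec:app}. Its sums run over tuples of distinct sample indices, and its bounds are uniform in $F$.

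\begin{lem}\label{lem:count}
Fix $r\ge1$. Let $F\colon B_3^r\to[-1,1]$ be measurable. Suppose that whenever all arguments but one are fixed, the set where $F\ne0$ has $\mu$-measure at most $\beta$.
\begin{enumerate}[(a)]
\item If $\lambda:=k^r\beta\le\sqrt k$, then w.o.p.\ $\left|\sum_\tau F(p_\tau)-k^r\,\E F\right|\le(1+\lambda)^{1/2}k^{o(1)}$.
\item Let $r\ge3$ and $\lambda:=k^{r-1}\beta\le\sqrt k$. For $a\ne b$, define $k\times k$ matrices
\[
N_{ij}=\sum_{\tau_a=i,\ \tau_b=j}F(p_\tau),\qquad \overline N_{ij}=k^{r-2}\,\E[F\mid x_a=p_i,\ x_b=p_j].
\]
Then w.o.p.\ the operator norm of $N-\overline N$ is at most $(1+\lambda)^{1/2}k^{o(1)}$.
\end{enumerate}
\end{lem}

Let $\Omega$ be the open set of regular tuples in the interior of $B_3^q$, and let $\varphi$ be a fixed smooth function with compact support in $\Omega$. Near any point of $\Omega$, we may use $f$ in place of one coordinate of any chosen argument. Hence the integral of $\varphi\cdot\mathbf 1[0<\pm f\le g]$ over that argument equals $gG+O(g^2)$, where $G$ is a smooth function of the other arguments which is the same for both signs. Since $q\ge3$, we can always integrate over an argument other than $x_a$ and $x_b$.

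Lemma \ref{lem:count}, with $\beta=Cg$, now gives smooth functions $M_a$ and $K_{ab}$, depending on $\varphi$ but not on the sign, such that w.o.p.
\begin{gather}
\frac1\Delta\sum_{\substack{\tau\text{ thin},\ s_\tau=\pm\\ \tau_a=i}}\varphi(p_\tau)=M_a(p_i)+O(k^{-\alpha/3})\qquad\text{for every } i,\label{eq:row}\\
\Bigg\|\Bigg(\frac1\Delta\sum_{\substack{\tau\text{ thin},\ s_\tau=\pm\\ \tau_a=i,\ \tau_b=j}}\varphi(p_\tau)-\frac1kK_{ab}(p_i,p_j)\Bigg)_{i,j}\Bigg\|=O(k^{-\alpha/3}).\label{eq:matrix}
\end{gather}
For \eqref{eq:row} we condition on $p_i$ and use part (a) with $r=q-1$. We apply these estimates entry by entry when $\varphi$ takes vector or matrix values.

The sample also contains pins for all points and directions at once.

\begin{lem}\label{lem:samplepins}
The following holds w.o.p.\ for each of the three radii $R$. For every $x\in B_R$ and every unit vector $u$, at least $R^{-C}\Delta$ tuples $y$ of sample points are $R^{-C}$-pins for $(x,u)$ with $|f(x,y)|\le g$.
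\end{lem}

\begin{proof}
Fix $(x,u)$, and let $F$ be the indicator of the set in Lemma \ref{lem:pins} with $t=g/3$. Its one-variable sections have measure at most $Cg/\rho$. Indeed, some partial derivative of $f$ in that variable is at least $\rho/\sqrt d$ in absolute value, and a polynomial has boundedly many intervals of monotonicity on a line. The expected count is at least of order $\rho\Delta$. The error in Lemma \ref{lem:count}(a) is $(\Delta/\rho)^{1/2}k^{o(1)}$, which is smaller because $\rho\ge k^{-\alpha/10}$.

Now take a union bound over a net of pairs $(x,u)$ with spacing $gR^{-C}$. A pin found at a net point is a $\rho/2$-pin at all nearby pairs, and still has $0<|f|\le g$.
\end{proof}

Thus the positions of the sample points in $B_1$ control those of all other points.

\begin{lem}\label{lem:locate}
There is $C_1$ such that the following holds on the event of Lemma \ref{lem:samplepins}. Suppose $|p_j'-p_j|\le\delta\le R^{-C_1}$ for all sample points $p_j\in B_1$. Let $x\in B_R$ and $x'\in\R^d$ satisfy
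\[
\sign f(x,p_\tau)\,f(x',p'_\tau)\ge-\delta
\]
for all tuples $p_\tau$ of distinct sample points in $B_1\setminus\{x\}$. Then $|x'-x|\le R^{C_1}(\delta+g)$.
\end{lem}

\begin{proof}
For $w\ne0$, take a sample pin $p_\tau$ for $(x,w/|w|)$ and put $s=\sign f(x,p_\tau)$. Moving from $p_\tau$ to $p'_\tau$ gives
\begin{equation}\label{eq:pin}
|f(x,p'_\tau)|\le g+R^C\delta,\qquad s\,\nabla_1f(x,p'_\tau)\cdot w\le-R^{-C}|w|.
\end{equation}
Take $w=x'-x$. By (P1), $-\delta\le sf(x',p'_\tau)\le g+R^C\delta-R^{-C}|w|$.
\end{proof}

\subsection{Motions which preserve signs}

Suppose we move each sample point in a direction $U_i$. A thin tuple gives only a one-sided linear constraint on this motion. The next proposition shows that these constraints together force $U$ to be close, at every sample point of $B_1$, to a Lipschitz vector field. For a vector field $V$, write
\[
Z_V(x_1,\dots,x_q)=\sum_a\nabla_af(x_1,\dots,x_q)\cdot V(x_a).
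\]

\begin{prop}\label{prop:regular}
There is a constant $L$ with the following property. For every $\theta>0$ and every compact set $\cZ\subset B_1^q$ of regular zeros, there is $\xi>0$ such that the following holds w.o.p. Let $U_1,\dots,U_k\in\R^d$ be any vectors with $|U_i|\le1$ and
\[
s_\tau z_\tau\ge-\xi\quad\text{for all thin }\tau,\qquad\text{where } z_\tau=\sum_a\nabla_af(p_\tau)\cdot U_{\tau_a}.
\]
Then there is an $L$-Lipschitz map $V\colon B_2\to\R^d$ such that $|U_i-V(p_i)|\le\theta$ for all $p_i\in B_1$, and $|Z_V|\le\theta$ on $\cZ$.
\end{prop}

\begin{proof}
Write $\langle h\rangle=(k\Delta)^{-1}\sum_{\tau\text{ thin}}h_\tau$. We use \eqref{eq:row} and \eqref{eq:matrix} for finitely many functions $\varphi$, none of which depends on $U$. For large $k$, we absorb terms $o(1)$ into $\xi$.

Choose $c_0>0$ so that the pins in Lemmas \ref{lem:pins} and \ref{lem:samplepins} for $R=2$ are $c_0$-pins, and the latter lemma gives at least $c_0\Delta$ of them. Fix a smooth $\psi\ge0$ with compact support in $\Omega$ which equals $1$ on all $c_0$-regular tuples in $B_2^q$.

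\emph{Step 1: the inequalities are equalities on average.}
Let $\varphi\ge0$ be smooth with compact support in $\Omega$. Apply \eqref{eq:row} to $\varphi\nabla_af$. The contributions of the two signs cancel, so $\langle\varphi sz\rangle=o(1)$. Also $\langle\varphi\rangle=O(1)$. The hypothesis gives $|z_\tau|\le s_\tau z_\tau+2\xi$. Therefore
\begin{equation}\label{eq:equal}
\langle\varphi|z|\rangle\le C_\varphi\,\xi .
\end{equation}

\emph{Step 2: $U$ is close to a Lipschitz field on average.}
Define
\[
r_i=\frac1\Delta\sum_{\tau\text{ thin},\ \tau_1=i}\psi(p_\tau)\,z_\tau\,\nabla_1f(p_\tau).
\]
By \eqref{eq:equal}, the average of $|r_i|$ is at most $C\xi$. Expand $z_\tau$. Apply \eqref{eq:row} to $\psi\,\nabla_1f\,\nabla_1f^T$, and \eqref{eq:matrix} to $\psi\,\nabla_1f\,\nabla_bf^T$ for $b\ge2$. Summing over both signs gives
\[
r_i=M(p_i)U_i+W(p_i)+e_i,\qquad W(x)=\frac1k\sum_jK(x,p_j)U_j,\qquad\frac1k\sum_i|e_i|^2=o(1),
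\]
where $M$ and $K$ are fixed smooth matrix-valued functions. For $x\in B_2$ and a unit vector $u$,
\[
u^TM(x)u=\lim_{t\to0}\frac1t\,\E\big[\psi\,(\nabla_1f\cdot u)^2\,\mathbf 1[|f|\le t]\ \big|\ x_1=x\big].
\]
By Lemma \ref{lem:pins}, this is at least a positive constant. Hence $V=-M^{-1}W$ is bounded by $L$ and $L$-Lipschitz on $B_2$, where $L$ depends only on $f$ and $\psi$. For $p_i\in B_2$ put $D_i=|U_i-V(p_i)|$. Then
\begin{equation}\label{eq:mean}
D_i\le L+1,\qquad\frac1k\sum_{p_i\in B_2}D_i\le C\xi .
\end{equation}

\emph{Step 3: $Z_V$ is small near $\cZ$.}
Enlarge $\cZ$ to include all $c_0$-regular zeros in $B_1^q$. For small $\eta>0$, cover $\cZ$ by finitely many balls of radius $\eta$ centered on $\cZ$, whose closed doubles lie in $\Omega\cap B_2^q$. Let $\varphi\ge0$ be smooth, supported in one doubled ball, and positive at its center. By \eqref{eq:row} and Hoeffding's inequality, w.o.p.\ $\langle\varphi\rangle$ is at least a positive constant.

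On the support of $\varphi$ we have $|Z_V(p_\tau)|\le|z_\tau|+C\sum_aD_{\tau_a}$. Thus \eqref{eq:row}, \eqref{eq:equal} and \eqref{eq:mean} give $\langle\varphi|Z_V|\rangle\le C_\varphi\xi$. So each doubled ball contains a point where $|Z_V|\le C_\eta\xi$. Since $Z_V$ is Lipschitz,
\[
|Z_V|\le\theta_1:=C\eta+C_\eta\xi
\]
on the $\eta$-neighborhood of $\cZ$. For large $k$, compactness shows that this neighborhood contains all $c_0$-regular tuples in $B_1^q$ with $|f|\le g$.

\emph{Step 4: $U$ is close to $V$ everywhere in $B_1$.}
In this step all indices range over the sample points in $B_1$. If $D_i>0$, take a sample pin for $p_i$ in the direction of $U_i-V(p_i)$. Together with $i$, it forms a thin tuple $\tau$, and
\[
-\xi\le s_\tau z_\tau\le\theta_1-c_0D_i+C\sum_{b\ge2}D_{\tau_b}.
\]
There are at least $c_0\Delta$ such pins, and $\psi(p_\tau)=1$ for each. Averaging over them gives the entrywise inequality
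\begin{equation}\label{eq:sub}
D\le C(\theta_1+\xi)\mathbf 1+C\,QD,\qquad Q_{ij}=\frac1\Delta\sum_{b\ge2}\ \sum_{\substack{\tau\text{ thin}\\ \tau_1=i,\ \tau_b=j}}\psi(p_\tau).
\end{equation}
The matrix $Q$ is nonnegative, and its row sums are bounded by \eqref{eq:row}. By \eqref{eq:matrix}, $Q=\overline Q+E$, where $\overline Q$ has entries $O(1/k)$ and $\|E\|=O(k^{-\alpha/3})$. Let $\ell=\lceil3/\alpha\rceil$. Then
\[
Q^\ell=E^\ell+\sum_{j=0}^{\ell-1}Q^j\,\overline Q\,E^{\ell-1-j}.
\]
We have $\|E^\ell D\|_\infty\le\|E\|^\ell\|D\|_2=o(1)$. For any vector $w$ we have $\|\overline Qw\|_\infty\le C\|w\|_2/\sqrt k$, and \eqref{eq:mean} gives $\|D\|_2\le C\sqrt{k\xi}$. Hence $\|Q^\ell D\|_\infty\le C\sqrt\xi$. Substituting \eqref{eq:sub} into itself $\ell$ times yields
\[
\|D\|_\infty\le C\big(\theta_1+\sqrt\xi\big),
\]
where $C$ does not depend on $\eta$ or $\xi$. We finish by choosing first $\eta$ and then $\xi$ small.
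\end{proof}

\subsection{Rigidity}

A Lipschitz field which is small on a fine net is small everywhere. Therefore, fixing a bounded number of points fixes the whole arrangement. Call a set of sample points in $B_1$ a set of \emph{$\eta_0$-anchors} if every point of $B_1$ is within $\eta_0$ of one of them. For fixed $\eta_0$, such a set of bounded size exists w.o.p.

\begin{prop}\label{prop:rigid}
There are constants $\eta_0,\delta_0>0$ such that the following holds w.o.p. Let $(p_i)_{i\in I}$ be points of $B_5$ which include the sample, and let $\zeta\ge g$. Suppose the points $(p_i')_{i\in I}$ satisfy
\begin{enumerate}[(i)]
\item $|p_i'-p_i|\le\delta_0$ for all $i\in I$,
\item $\sign f(p_\tau)\,f(p'_\tau)\ge-\zeta$ for all tuples $\tau$ of distinct indices in $I$, and
\item $|p_i'-p_i|\le\zeta$ on a set of $\eta_0$-anchors.
\end{enumerate}
Then $|p_i'-p_i|\le C\zeta$ for all $i\in I$.
\end{prop}

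\begin{proof}
Let $\theta_0=5^{-C_1}/2$, $\theta=\theta_0/6$ and $\eta_0=\theta_0/(2L)$. Take $\xi$ from Proposition \ref{prop:regular}. Put $t=\max_i|p_i'-p_i|$. We may assume $\zeta\le t\min(\theta,\xi/4)$, since otherwise we are done. Let $U_i=(p_i'-p_i)/t$. For thin $\tau$, Taylor's theorem and (ii) give
\[
s_\tau z_\tau\ge-(g+\zeta+Ct^2)/t\ge-\xi,
\]
provided $\delta_0$ is small. Proposition \ref{prop:regular} and (iii) now give
\begin{equation}\label{eq:small}
|U_i|\le3\theta+L\eta_0=\theta_0\qquad\text{for all sample points } p_i\in B_1 .
\end{equation}
Apply Lemma \ref{lem:locate} with $R=5$ and $\delta=\theta_0t+\zeta$ to each $p_i$. We get $t\le t/2+2\cdot5^{C_1}\zeta$, as required.
\end{proof}

\section{Computational complexity of realization}\label{sec:alg}

\subsection{The algorithm}

The algorithm guesses the anchors and their coordinates, in the manner of exhaustive sampling for dense problems \cite{AKK}. It then runs Newton's method, with a linear program at each step. Given estimates $\hat p_i$ and a predicate $h$, write
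\[
\widehat h_\tau(p')=h(\hat p_\tau)+\sum_a\nabla_ah(\hat p_\tau)\cdot(p'_{\tau_a}-\hat p_{\tau_a})
\]
for the linearization of $h(p'_\tau)$. Irrational thresholds in the linear programs are replaced by close rational approximations.

\begin{proof}[Proof of Theorem \ref{ithm:general}]
Let $\alpha=\eps/6$ and $R=k^c$, and assume the events of Section \ref{sec:rigid}. They depend only on the sample. We choose a small constant $\eta$, and then make $\eta_0$ smaller still; this keeps Proposition \ref{prop:rigid} valid with the same constants.

\emph{Step 1: guess.} We guess $k$, the indices of a bounded set of $\eta_0$-anchors, and for each anchor a grid point $\hat p_i$ within $g$ of $p_i$. Since $k\le m$, there are polynomially many guesses. We run the remaining steps for each guess and keep any output with the correct sign pattern. It suffices to analyze a correct guess.

\emph{Step 2: find rough positions.} For each other index $i$, we search a grid of spacing $g$ for a point $\hat p_i\in B_4$ such that
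\[
\sign f(p_i,p_\tau)\,f(\hat p_i,\hat p_\tau)\ge-\eta/2\qquad\text{for all tuples $\tau$ of anchors.}
\]
Let $I$ consist of the anchors and the indices for which the search succeeds. It succeeds whenever $p_i\in B_3$, so $I$ contains the sample.

We claim that $|\hat p_i-p_i|\le C\eta$ for $i\in I$. Let $u$ be the direction from $\hat p_i$ to $p_i$. Apply Lemma \ref{lem:pins} to $(\hat p_i,u)$ with radius $5$ and $t=2\eta$, and move the points of a resulting pin to nearby anchors. If $\eta_0$ is small, we obtain a $\rho/2$-pin $p_\tau$ of anchors with $\eta\le|f(\hat p_i,p_\tau)|\le5\eta$. The search condition forces $f(p_i,p_\tau)$ to have the same sign as $f(\hat p_i,p_\tau)$. By (P1), $0<5\eta-\rho|p_i-\hat p_i|/2$, which proves the claim. In particular, $p_i\in B_5$ for all $i\in I$.

\emph{Step 3: refine.} Suppose $|\hat p_i-p_i|\le\delta$ for all $i\in I$. We solve a linear program in $(p_i')_{i\in I}$. It requires that $\|p_i'-\hat p_i\|_\infty\le\delta$, that each coordinate of each anchor is within $g$ of its value guessed in Step 1, and that
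\[
\sign f(p_\tau)\,\widehat f_\tau(p')\ge-C\delta^2\qquad\text{for all $\tau$ in $I$.}
\]
The true arrangement is feasible, by Taylor's theorem. If $\delta$ is small, every solution satisfies the hypotheses of Proposition \ref{prop:rigid} with $\zeta=C(\delta^2+g)$. After rounding to the grid, we obtain new estimates with error at most $C(\delta^2+g)$. We start from $\delta=C\eta$, with $\eta$ small. The error bound then halves at each round until it is $O(g)$, which takes $O(\log k)$ rounds.

\emph{Step 4: locate the remaining points.} For $i\notin I$, we find $\hat p_i$ with
\[
\sign f(p_i,p_\tau)\,f(\hat p_i,\hat p_\tau)\ge-CR^Cg\qquad\text{for all $\tau$ in $I$.}
\]
This is a linear program by (P1), and $p_i$ is feasible. By Lemma \ref{lem:locate}, we now have $|\hat p_i-p_i|\le\delta_*:=k^\alpha g$ for every point of $\cP$.

\emph{Step 5: solve exactly.} Let $\gamma=k^{-2(q-1)+6\alpha}$ be the given bound on the margin. In the box $\|p_i'-\hat p_i\|_\infty\le\delta_*$, every $h\in\cF$ satisfies
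\begin{equation}\label{eq:remainder}
|h(p'_\tau)-\widehat h_\tau(p')|\le R^C\delta_*^2\le k^{-2(q-1)+5\alpha}<\gamma/4 .
\end{equation}
We find $p'$ in this box with $\sign h(p_\tau)\,\widehat h_\tau(p')\ge\gamma/2$ for all $h\in\cF$ and all $\tau$. By \eqref{eq:remainder}, the true arrangement is feasible, and every solution has the sign pattern of $\cP$.

All the linear programs have rational data of polynomial size, so we can find rational solutions in polynomial time.
\end{proof}

\subsection{Perturbed arrangements}

We now check that a perturbed arrangement contains a uniform sample and has a large enough margin.

\begin{lem}\label{lem:smooth}
Let $\cF$ be a finite list of nonzero predicates, each affine in each of its at most $q$ arguments, where $q\ge3$. Let $c_1>0$. If $c>0$ is small enough and $\cP$ is $\sigma$-perturbed with $m^{-c}\le\sigma\le1$, then after a fixed translation and a dilation by $1/\sigma$, the arrangement contains a random number $k$ of points which, given $k$, are independent and uniform in $B_3$. With probability $1-O(m^{-1/4})$,
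\[
k\ge m^{1-2dc},\qquad\cP\subset B_{k^{c_1}},\qquad\text{and the margin is at least } k^{-2(q-1)+1/4}.
\]
\end{lem}

\begin{proof}
Some ball of radius $\sigma$, centered in the unit ball, contains $\Omega(\sigma^dm)$ of the points $a_i$. Map it to $B_1$. The noise now has unit variance. A standard Gaussian centered in $B_1$ dominates a fixed multiple $c_2\mu$. So we may generate each corresponding point by tossing a coin, and drawing from $\mu$ with probability $c_2$. Given the coins, the points drawn from $\mu$ are independent. Chernoff's inequality bounds their number $k$ as claimed. The Gaussian tail bound gives $|p_i|\le2/\sigma+\log m\le k^{c_1}$ for all $i$.

Let $0<s<1$. A real Gaussian $X$ of variance one and any mean satisfies $\E|\lambda X+b|^{-s}\le C|\lambda|^{-s}$. Each $h\in\cF$ is affine in every coordinate. Apply this inequality successively to the variables of a monomial of $h$ of top degree, replacing $h$ by its partial derivative each time. We end at a nonzero integer, so $\E|h(p_\tau)|^{-s}\le C$. Take $s=(q+\frac14)/(q+\frac12)$. By Markov's inequality and a union bound, the margin is at least $m^{-q-1/2}$ with probability $1-O(m^{-1/4})$. Since $2(q-1)-\frac14\ge q+\frac34$, this suffices when $c$ is small.
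\end{proof}

\begin{proof}[Proof of Theorem \ref{ithm:om}]
The chirotope is the sign pattern of the first predicate in Example \ref{ex:pinning}. It is unchanged by translation and dilation. Apply Lemma \ref{lem:smooth}, and Theorem \ref{ithm:general} with $\eps=1/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ithm:sweep}]
A sweep permutation records the signs of a linear functional on the vectors $p_i-p_j$. Thus the columns of $A$ give all topes of the oriented matroid of these vectors, as in \cite{PP}.

We first compute the chirotope of these vectors up to a global sign. A set of $d$ of them is a basis exactly when all $2^d$ sign patterns occur on it. If two bases differ in one element, then any sign pattern missing on their union agrees with a linear dependency on the support of that dependency. By Cramer's rule, this tells us whether the two determinants have the same sign. Any two bases are joined by such exchanges. We try both global signs.

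A set of $d$ differences corresponds to a graph with $d$ edges. If the graph contains a cycle, the determinant vanishes identically. For a forest it is a nonzero predicate with at most $2d$ arguments. It is affine in each argument, since row operations confine any one point to a single row. Let $\cF$ list these predicates. It contains the second predicate of Example \ref{ex:pinning}, with $q=2d$, and its signs are unchanged by translation and dilation.

Lemma \ref{lem:smooth} and Theorem \ref{ithm:general} give a rational arrangement $\cP'$ whose differences have the same chirotope, up to sign. They therefore have the same topes \cite{BLSWZ}, so $\Pi(\cP')=\Pi(A)$. For each column $j$ of $A$, a linear program finds a vector $h_j$ which sorts $\cP'$ in the order of that column. The matrix $(p_i'\cdot h_j)$ has the column orders of $A$. Its rank is exactly $d$, since its columns take all $2^d$ sign patterns on some $d$ differences of rows.
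\end{proof}

\section{Realization spaces}\label{sec:space}

In this section $f=\det(\tilde x_1,\dots,\tilde x_{d+1})$, so $q-1=d$. To control all realizations, we replace the anchors by $d+2$ points which a projective transformation can fix.

Fix a simplex $T$ in the interior of $B_1$, with vertices $e_0,\dots,e_d$. We view its barycentric coordinates $t_0,\dots,t_d$ as linear functionals on $\R^{d+1}$. The vertices and the barycenter of $T$ form the \emph{frame}. The \emph{sample frame} consists of the $d+2$ sample points nearest to them. A realization $(v_i)$ is \emph{normalized} if $v_i$ is a positive multiple of $\tilde p_i$ on the sample frame. The linear dependency among these $d+2$ vectors has the same signs in every realization. Hence each realization is equivalent to a normalized one, which is unique up to rescaling the vectors and depends continuously on the realization.

We use the classical construction of a M\"obius net, carried out inside $T$.

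\begin{lem}\label{lem:net}
Suppose some points of $T$ and some hyperplanes are marked, subject to the following rules. The frame is marked. A hyperplane spanned by $d$ marked points is marked. A point of $T$ which is the intersection of $d$ independent marked hyperplanes is marked. Then all interior points of $T$ with rational barycentric coordinates are marked.
\end{lem}

\begin{proof}
We write points up to positive scaling. The hyperplanes $t_a=0$ and $t_a=t_b$ are marked. Let $\Lambda$ be the set of $\lambda>0$ for which $t_b=\lambda t_a$ is marked for all $a\ne b$. It contains $1$ and is closed under reciprocals.

Let $\lambda,\lambda'\in\Lambda$, and let $a,b,c$ be distinct indices. The points $e_a+\lambda e_b$ and $e_c+\lambda'e_b$ are marked. With the other $d-2$ vertices, they span the hyperplane $t_b=\lambda t_a+\lambda't_c$. Intersecting it with $t_a=t_c$ and the other coordinate hyperplanes marks $e_a+e_c+(\lambda+\lambda')e_b$. This point and the vertices other than $e_a,e_b$ span $t_b=(\lambda+\lambda')t_a$. So $\Lambda$ is closed under addition, and contains all positive rationals. Each rational interior point is an intersection of $d$ hyperplanes $t_b=\lambda_bt_0$.
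\end{proof}

The next lemma is a finite form of the kind of rigidity proved in \cite{GHJSV}.

\begin{lem}\label{lem:coarse}
For each $\delta_0>0$, w.o.p.\ every normalized realization of the chirotope of the sample consists of positive multiples of vectors $\tilde p_i'$ with $|p_i'-p_i|\le\delta_0$.
\end{lem}

\begin{proof}
For each fixed $\eta>0$, the sample is w.o.p.\ $\eta$-dense in $B_3$. So it suffices to consider a sequence of finite sets in general position which become dense in $B_3$, with normalized realizations by unit vectors $v_i$. Pass to a subsequence along which the sets $\{(p_i,v_i)\}$ converge in the Hausdorff metric to a compact set $\Gamma$. Each fiber $\Gamma(x)$, for $x\in B_3$, is nonempty. We must show that it contains only $\tilde x/|\tilde x|$.

If $v_a\in\Gamma(x_a)$ for $a=0,\dots,d$, then
\[
\det(\tilde x_0,\dots,\tilde x_d)\det(v_0,\dots,v_d)\ge0 .
\]
By multilinearity, this remains true when each $v_a$ lies in the convex cone generated by $\Gamma(x_a)$. Mark a point $x\in T$ if $\tilde x$ lies in this cone. Mark a hyperplane $\ell=0$ if $\ell(\tilde x)\ell(v)\ge0$ for all $(x,v)\in\Gamma$. The first two rules of Lemma \ref{lem:net} hold.

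For the third rule, let $x\in T$ be the intersection of independent marked hyperplanes $\ell_1,\dots,\ell_d$. Approaching $x$ from each of the $2^d$ orthants, we find for every $s\in\{\pm\}^d$ a vector $v_s\in\Gamma(x)$ with $s_a\ell_a(v_s)\ge0$ for all $a$. A set which meets every closed orthant of $\R^d$ has the origin in its convex hull. So some convex combination of the $v_s$ equals $\lambda\tilde x$. We need $\lambda>0$.

Put $t_*=0$. The values of $t_0,\dots,t_d,t_*$ at $\tilde x$ are not all equal, so the pairs with different values form a connected graph. Hence the differences $t_a-t_b$ which are positive at $\tilde x$ span the dual of $\R^{d+1}$. Each is marked, and so is nonnegative on $\Gamma(x)$. Their sum is therefore positive on $\Gamma(x)$ and at $\tilde x$. This gives $\lambda>0$.

By Lemma \ref{lem:net} and passage to limits, every hyperplane meeting the interior of $T$ is marked. Let $v\in\Gamma(x)$. If $v$ is not a multiple of $\tilde x$, then some hyperplane $\ell=0$ through $x$ meets the interior of $T$ and has $\ell(v)<0$. A small shift makes $\ell(\tilde x)>0$, a contradiction. Any marked hyperplane missing $x$ excludes negative multiples of $\tilde x$.
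\end{proof}

\begin{lem}\label{lem:frame}
For this predicate, Proposition \ref{prop:rigid} remains true when (iii) is replaced by the condition that $p_i'=p_i$ on the sample frame.
\end{lem}

\begin{proof}
Condition (iii) was used only to prove the bound $|U_i|\le\theta_0$ in \eqref{eq:small}. We derive this bound again.

First let $V$ be a continuous field on $B_1$ which vanishes on the frame, and such that $Z_V$ vanishes at all regular zeros in $B_1^q$. By continuity, $Z_V$ vanishes at every tuple of interior points lying on a hyperplane. So if a hyperplane $H$ is spanned by $d$ points of $T$ where $V$ vanishes, then $V$ is parallel to $H$ along $H\cap B_1$. Mark the zeros of $V$ in $T$, and the hyperplanes to which $V$ is parallel in this sense. Lemma \ref{lem:net} shows that $V=0$ on $T$. Hence all hyperplanes meeting the interior of $T$ are marked, and $V=0$ on $B_1$.

By the Arzel\`a--Ascoli theorem, there are therefore $0<\theta\le\theta_0/2$ and a compact set $\cZ$ of regular zeros with the following property. If $V$ is $L$-Lipschitz, $|Z_V|\le\theta$ on $\cZ$, and $|V|\le2\theta$ on the frame, then $|V|\le\theta_0/2$ on $B_1$. Use this $\theta$ and $\cZ$ in Proposition \ref{prop:regular}. Since $U$ vanishes on the sample frame, which is w.o.p.\ within $o(1)$ of the frame, the resulting field satisfies these conditions. Thus $|U_i|\le\theta+\theta_0/2\le\theta_0$.
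\end{proof}

\begin{proof}[Proof of Theorem \ref{ithm:space}]
We may assume $\eps\le1/4$. Put $\alpha=\eps/6$, and rescale as in Lemma \ref{lem:smooth}, so that $\cP\subset B_R$ for the largest radius $R$ of Section \ref{sec:rigid}. Take any normalized realization $(v_i)$. By Lemmas \ref{lem:coarse} and \ref{lem:frame}, with $\zeta=g$, its sample vectors are positive multiples of $\tilde p_i'$ with $|p_i'-p_i|\le Cg$.

For any other index, write $v_i=\lambda\tilde p_i+(w,0)$. If $w\ne0$, take $\tau$ and $s$ as in \eqref{eq:pin} with $x=p_i$. Then
\[
0<s\det(v_i,\tilde p'_\tau)=s\lambda f(p_i,p'_\tau)+s\,\nabla_1f(p_i,p'_\tau)\cdot w\le C|\lambda|R^Cg-R^{-C}|w| .
\]
So in all cases $\lambda\ne0$ and $v_i=\lambda\tilde p_i'$ with $|p_i'-p_i|\le\delta_*=k^\alpha g$. Some hyperplane spanned by the sample frame is at least a constant distance from $p_i$, and it shows that $\lambda>0$. For small $c$ we have $\delta_*\le m^{-d+\eps}$. Undoing the dilation only shrinks distances, so this proves the last assertion of the theorem.

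The realization space is now identified with the open set of arrangements $\cP'$ in $\R^d$ which have the chirotope of $\cP$ and agree with $\cP$ on the sample frame. Let $\cP'$ be one of them, and put $F(t)=s_\tau f\big((1-t)p_\tau+tp'_\tau\big)$ for a tuple $\tau$. Then $F(0)\ge\gamma=k^{-2d+6\alpha}$ and $F(1)>0$. As in \eqref{eq:remainder}, $|F''|\le R^C\delta_*^2<\gamma$. Therefore, for $0\le t\le1$,
\[
F(t)\ge(1-t)F(0)+tF(1)-\tfrac12\,t(1-t)\gamma>0 .
\]
The whole segment from $\cP$ to $\cP'$ has the same chirotope, so the set is star-shaped.
\end{proof}

To see that the exponent $d$ is optimal, fix $\eps>0$. With probability tending to one, $p_1$ is at distance at least $\sigma m^{-d-\eps}$ from each of the fewer than $m^d$ hyperplanes spanned by the other points. It can be moved by half this distance while all other points stay fixed. A projective transformation cannot undo this move without displacing the other points by a comparable amount, up to a power of $R$.

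\section{Conclusion and Open Questions}\label{sec:open}

In fixed dimension, noise of size $m^{-c}$ is enough to make oriented matroids and full sets of sweep permutations easy to realize. It also makes the realization spaces of the oriented matroids contractible. Our constant $c$ is small, because we look for a ball of radius $\sigma$ which contains many points.

\begin{question}
How small can $\sigma$ be in Theorems \ref{ithm:om} and \ref{ithm:space}? Are the computational and the topological thresholds the same?
\end{question}

We used $q\ge3$ twice: to obtain a smooth kernel in \eqref{eq:matrix}, and to make the square of the accuracy smaller than the margin. The sign rank of a matrix is defined by a predicate with two arguments, so it is not covered.

\begin{question}
Is there an analogue of Theorem \ref{ithm:om} for the sign pattern of a rank $d$ matrix with perturbed factors?
\end{question}

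Finally, Theorem \ref{ithm:space} concerns random points rather than random oriented matroids.

\begin{question}
Choose a realizable uniform oriented matroid of rank three on $m$ elements uniformly at random. Is its realization space connected with probability tending to one?
\end{question}

\appendix

\section{Concentration for thin tuples}\label{sec:app}

We use the matrix Bernstein inequality \cite[Theorem 1.6]{Tropp}. Let $X_l$ be independent centered matrices with at most $k$ rows and columns, with $\|X_l\|\le b$. Suppose $\sum_l\E X_lX_l^T$ and $\sum_l\E X_l^TX_l$ have norm at most $v$. Then
\[
\Pr\Big(\Big\|\sum_lX_l\Big\|\ge t\Big)\le2k\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).
\]

\begin{proof}[Proof of Lemma \ref{lem:count}]
First fix a partition of the indices into classes $S_1,\dots,S_r$, and sum only over $\tau\in S_1\times\dots\times S_r$.

\emph{A crude bound.} We claim that if $k^r\beta\le1$, then w.o.p.\ at most $L_r=(2\log k)^{2r}$ tuples have $F\ne0$. This is trivial for $r=0$. For $r\ge1$, let $n(y)$ be the number of such tuples when the last argument is fixed at $y$. By induction, $n(y)\le L_{r-1}$ w.o.p., uniformly in $y$. By Fubini's theorem and Markov's inequality, w.o.p.\ the first $r-1$ classes are such that the set of $y$ with $n(y)>L_{r-1}$ has measure $k^{-\omega(1)}$.

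Condition on these classes, and replace $n(y)$ by zero on this exceptional set. This truncation changes the mean by $k^{-\omega(1)}$, and w.o.p.\ does not change the sum over $S_r$. The summands are independent and at most $L_{r-1}$, and their total mean is at most $k^r\beta\le1$. Bernstein's inequality proves the claim. We use the same truncation in both parts below, and write $L_*=L_r=k^{o(1)}$.

\emph{Part (a).} Condition on all classes but the last. Since $k^{r-1}\beta\le1$, the crude bound shows that each point of $S_r$ contributes at most $L_*$ in absolute value. The total expected absolute contribution is at most $\lambda$, so the variance is at most $L_*\lambda$. By Bernstein's inequality, the sum is w.o.p.\ within $(1+\lambda)^{1/2}k^{o(1)}$ of its conditional mean.

Changing one conditioned point changes this conditional mean by at most $2k^{r-1}\beta$. By the bounded differences inequality, it is w.o.p.\ within $k^{r-1/2}\beta\log k\le\log k$ of $\E F\prod_a|S_a|$.

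\emph{Part (b).} Choose a third class $S_c$, and condition on all the others. Then $N=\sum_{l\in S_c}N^{(l)}$ is a sum of independent matrices. Since $k^{r-2}\beta\le1$, the crude bound shows that the absolute row and column sums of each $N^{(l)}$ are at most $L_*$. Hence $\|N^{(l)}\|\le L_*$. By the Cauchy--Schwarz inequality, for any vector $w$,
\[
\big|(N^{(l)})^Tw\big|^2\le L_*\sum_iw_i^2\sum_j\big|N^{(l)}_{ij}\big| .
\]
The inner sum has expectation at most $k^{r-2}\beta$. Thus $\sum_l\E N^{(l)}(N^{(l)})^T$ has norm at most $L_*\lambda$, and the same holds with rows and columns exchanged. By the matrix Bernstein inequality, $N$ is w.o.p.\ within $(1+\lambda)^{1/2}k^{o(1)}$ of its conditional mean.

Now fix $p_i$ and $p_j$. Changing a point outside $S_a\cup S_b\cup S_c$ changes the $(i,j)$ entry of the conditional mean by at most $2k^{r-3}\beta$. So w.o.p.\ every entry is within $k^{r-5/2}\beta\log k$ of
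\[
\mathbf 1[i\in S_a,\ j\in S_b]\ \E[F\mid x_a=p_i,\ x_b=p_j]\prod_{e\ne a,b}|S_e| .
\]
These deviations have operator norm at most $k^{r-3/2}\beta\log k\le\log k$.

\emph{Removing the partition.} The sum over all tuples of distinct indices is $r^r$ times the average of the partite sums over all $r^k$ assignments of indices to classes. For each assignment, the error is always $k^{O(1)}$, and it satisfies the bounds above w.o.p. By Markov's inequality, w.o.p.\ only a $k^{-\omega(1)}$ fraction of the assignments violate them. Hence the bounds pass to the average. The averaged main terms are those in the lemma, except that they have falling factorials in place of powers of $k$, and a zero diagonal in part (b). These corrections are $O(1)$.
\end{proof}

\end{document}
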